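\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\thmtitle}[1]{\textbf{\textit{(#1).}}}

\title{\LARGE\bf Stability of Wasserstein Moving-Horizon Estimation:
A Counterexample and a Short Proof under Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the asymptotic stability theorem of Krishnan and
Mart\'{\i}nez for the Wasserstein moving-horizon estimator ($W_2$-MHE) of a
strongly locally observable system. The theorem cannot be proved at its
stated strength, because it is false. On $\real^d$, the mass that it claims
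tends to one is constant in time. Moreover, we construct a smooth system
satisfying its hypotheses for which an open set of initial estimates
converges to a wrong state. We give a short proof of a corrected theorem, for
$C^1$ systems on $\real^d$ with additive $C^1$ costs, over the whole original
range of step sizes. Under the original observability and cost assumptions,
an estimate approaches the set of states consistent with the data if the true
state and the estimate stay jointly in a compact subset of the family of
basins of attraction. The basins are taken over a horizon that is a multiple
of the moving window. For bounded trajectories, and under the original
invariance assumption, this added condition is also necessary.
\end{abstract}

\section{Introduction}

A moving-horizon estimator corrects a model prediction by fitting a short
window of measurements. For a nonlinear system, several states may explain
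the same data, and it is then natural to let the estimate be a probability
measure. Krishnan and Mart\'{\i}nez~\cite{KM} introduced such an estimator,
the $W_2$-MHE, in which each correction is a proximal step in the Wasserstein
metric. Their main stability result~\cite[Theorem~2]{KM} asserts that the
estimates $\mu_k$ satisfy
\begin{equation}\label{eq:claim}
  \lim_{k\to\infty}\mu_k(S_k)=1,
\end{equation}
where $S_k$ is the set of states that the outputs cannot distinguish from the
true state at time $k$. We ask what part of this assertion is true, and how
simply that part can be proved. All references to~\cite{KM} concern the arXiv
version. We have not examined the shorter journal version.

The stability of moving-horizon estimators is usually derived from
detectability or uniform observability, as in~\cite{RRM}. Schemes that take
only a few descent steps per measurement were analyzed in~\cite{AG}. Proximal
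iterations are used in~\cite{GGE} for linear systems, with a warm start from
a Luenberger observer, and in~\cite{BNAZ} for observers built from nonsmooth
convex losses. The setting of~\cite{KM} differs from these in that the cost
is nonconvex and may have many global minimizers. It is the closest earlier
work, and we know of no other proof or correction of its stability theorem.

The argument in~\cite{KM} first shows that the gradient of the moving-horizon
cost vanishes along each sample trajectory. This step is correct, and we
reuse its two inequalities. Three further inferences follow there: that the
gradient of the long-horizon cost also vanishes, that the samples therefore
approach $S_k$, and that~\eqref{eq:claim} therefore holds. The first needs a
relation between the two costs, which additivity provides. The second and
third are invalid.

\textit{Contributions:} We do not prove the theorem as stated, but refute it
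and prove a replacement. Proposition~\ref{prop:mass} shows that, on
$\real^d$, its hypotheses force $\mu_k(S_k)=\mu_0(S_0)$ for all $k$. One can
therefore ask only for concentration \emph{near} $S_k$, and
Proposition~\ref{prop:example} shows that even this can fail.
Theorem~\ref{thm:main} establishes concentration near $S_k$ for $C^1$ systems
on $\real^d$, under two additions to the hypotheses. The long-horizon cost is
a sum of moving-horizon costs, and the trajectories remain in compact subsets
of the family of basins of attraction. Under the original invariance
assumption, every bounded trajectory that starts in its basin and converges
has the latter property. The proof consists of one monotone sequence, the
chain rule, and a minimization over a small ball. It needs no Kantorovich
potentials, first variations or convergence of supports.

\textit{Paper organization:} Section~\ref{sec:prelim} fixes notation.
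Sections~\ref{sec:obs} and~\ref{sec:opt} state the assumptions on the system
and on the costs. Section~\ref{sec:w2} proves the corrected theorem,
Section~\ref{sec:fail} refutes the original one, and
Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\dist(z,S)$ for the distance
from a point to a set, $f^j$ for the $j$-th iterate of a map, and $f_\#\mu$
for a pushforward measure. The set $\mathcal{P}_2$ consists of the
probability measures on $\real^d$ with finite second moment. For
$\mu,\nu\in\mathcal{P}_2$, the quantity $W_2^2(\mu,\nu)$ is the minimum of
$\int\|z-p\|^2\,d\gamma(z,p)$ over all couplings $\gamma$ of $\mu$ and $\nu$.

A function $G:\real^d\to\real$ is \emph{$l$-smooth} if its gradient is
$l$-Lipschitz. Integrating the gradient along a segment then gives
\begin{equation}\label{eq:taylor}
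  |G(z+w)-G(z)-\langle\nabla G(z),w\rangle|\le\tfrac l2\|w\|^2.
\end{equation}

\section{Observability}\label{sec:obs}

Let $f:\real^d\to\real^d$ and $h:\real^d\to\real^{d_Y}$ be $C^1$ and
Lipschitz. Throughout, we fix one trajectory of the system
\[
  x_{k+1}=f(x_k),\qquad y_k=h(x_k),
\]
and we write $\Sigma_T=(h,h\circ f,\dots,h\circ f^T)$. The following is the
noiseless part of~\cite[Assumption~3]{KM}.

\begin{assumption}\label{ass:obs}\thmtitle{Strong local observability}
There is an integer $T_0$ such that, for each $x$, the set
$S(x)=\Sigma_T^{-1}(\Sigma_T(x))$ is the same for all $T\ge T_0$ and consists
of isolated points.
\end{assumption}

We take $T_0$ minimal and put $S_k=S(x_k)$.

\section{Estimation costs}\label{sec:opt}

Let $J(y,\xi)\ge0$ be a $C^1$ stage cost that is convex in $\xi$ and vanishes
exactly when $\xi=y$. The cost of an estimate $z$ over $n$ measurements
generated from $x$ is
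\[
  H_n(x,z)=\sum_{j=0}^{n-1}J\bigl(h(f^j(x)),h(f^j(z))\bigr).
\]
Gradients are always taken in $z$. The additive form is a restriction:
\cite{KM} uses it in its simulations, but its general setting allows
unrelated convex costs on different horizons.

\subsection{Full-information cost}

Fix a window length $N\ge1$, and choose $T\ge T_0$ with $T+1=mN$ for an
integer $m$. Put $F=H_{T+1}$ and $F_k=F(x_k,\cdot)$. The zero set of
$F(x,\cdot)$ is $S(x)$.

\begin{assumption}\label{ass:min}\thmtitle{No spurious minimizers}
For each $k$, every local minimizer of $F_k$ belongs to $S_k$.
\end{assumption}

In~\cite[Assumption~4]{KM}, this is imposed for all $T\ge T_0$ in the form of
lower semicontinuity of the sublevel sets. For a continuous function that
attains its minimum, the two forms are equivalent~\cite{ZA}.

The \emph{basin} $C(x)$ is the set of points from which every solution of
$\dot z=-\nabla F(x,z)$ tends to $S(x)$. We put $C_k=C(x_k)$ and collect the
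basins in the set
\[
  \mathcal{C}=\{(x,z):z\in C(x)\}.
\]
A critical point is a constant solution, and so
\begin{equation}\label{eq:basin}
  (x,z)\in\mathcal{C}\ \text{ and }\ \nabla F(x,z)=0
  \quad\Longrightarrow\quad z\in S(x).
\end{equation}

\subsection{Moving-horizon cost}

Put $G_k=H_N(x_k,\cdot)$. (The formula in~\cite{KM} compares $N$ measurements
with $N+1$ predicted outputs. We resolve this by starting the window at time
$k$, as in $F_k$.) Cutting the long horizon into $m$ windows gives
\begin{equation}\label{eq:blocks}
  F_k=\sum_{i=0}^{m-1}G_{k+iN}\circ f^{iN}.
\end{equation}

\begin{assumption}\label{ass:cost}\thmtitle{Smoothness and drift}
There are $l>0$ and $L\ge0$ with $2lL<1$ such that every $G_k$ is $l$-smooth
and
\begin{equation}\label{eq:drift}
  |G_{k+1}(f(z))-G_k(z)|\le L\|\nabla G_k(z)\|^2
  \qquad\text{for all }z\in\real^d .
\end{equation}
\end{assumption}

These are items 1--3 of~\cite[Assumption~5]{KM}. The step size $\eta$ will
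satisfy
\begin{equation}\label{eq:step}
  \eta_-:=\frac{1-\sqrt{1-2lL}}{l}<\eta<\frac1l .
\end{equation}
The case $2lL=1$, which~\cite{KM} allows, leaves this interval empty. Since
$\eta_-$ is the smaller root of $\eta-\frac l2\eta^2-L$ and the larger root
exceeds $1/l$, we have
\[
  \kappa:=\eta-\tfrac l2\eta^2-L>0.
\]

\section{The $W_2$-Moving-Horizon Estimator}\label{sec:w2}

Given $\mu_0\in\mathcal{P}_2$, the estimator of~\cite{KM} is
\begin{equation}\label{eq:mhe}
  \mu_k\in\arg\min_{\mu\in\mathcal{P}_2}\
  \tfrac12W_2^2(\mu,f_\#\mu_{k-1})+\eta\int G_k\,d\mu,\qquad k\ge1.
\end{equation}

\subsection{Sample update}

For $\eta l<1$, the function $z\mapsto\frac12\|z-p\|^2+\eta G_k(z)$ is
strongly convex. Its unique minimizer is $P_k(p)$, where
$P_k=(\mathrm{id}+\eta\nabla G_k)^{-1}$ is a Lipschitz map. The
\emph{sample trajectory} from $z_0$ is defined by $z_k=P_k(f(z_{k-1}))$, that
is,
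\begin{equation}\label{eq:update}
  f(z_{k-1})=z_k+\eta\nabla G_k(z_k).
\end{equation}
The next fact is standard; see~\cite[Section~3.1]{B} for the convex case.

\begin{lemma}\label{lem:push}\thmtitle{Reduction to samples}
If every $G_k$ is $l$-smooth and $0<\eta<1/l$, then~\eqref{eq:mhe} has a
unique solution, which is the law of $z_k$ when $z_0$ has law $\mu_0$.
\end{lemma}

\begin{proof}
Problem~\eqref{eq:mhe} amounts to minimizing
$\int[\frac12\|z-p\|^2+\eta G_k(z)]\,d\gamma(z,p)$ over all $\gamma$ with
second marginal $f_\#\mu_{k-1}$, and then taking the first marginal. For each
$p$, the integrand is smallest exactly at $z=P_k(p)$, and this choice gives a
finite integral. Hence $\mu_k=(P_k\circ f)_\#\mu_{k-1}$.
\end{proof}

\subsection{Asymptotic stability}

The remaining hypothesis of the original theorem
is~\cite[Assumption~6]{KM}.

\begin{assumption}\label{ass:inv}\thmtitle{Positive invariance}
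For some $\alpha>\eta_-$, the inclusion $P_k(f(C_{k-1}))\subseteq C_k$ holds
for all $k\ge1$ and all $\eta\in(0,\alpha)$.
\end{assumption}

Theorem~2 of~\cite{KM} claims~\eqref{eq:claim} whenever $\mu_0$ is supported
in $C_0$ and $\eta_-<\eta<\min\{\alpha,1/l\}$. In that situation,
Assumption~\ref{ass:inv} keeps the pairs $(x_k,z_k)$ in $\mathcal{C}$. It
gives no control over their limit points, which motivates the following
notion.

\begin{definition}\thmtitle{Confinement}
An initial estimate $z_0$ is \emph{confined} if all pairs $(x_k,z_k)$,
$k\ge0$, lie in a compact subset of $\mathcal{C}$, which may depend on $z_0$.
\end{definition}

\begin{theorem}\label{thm:main}\thmtitle{Corrected stability of $W_2$-MHE}
In the setting of Sections~\ref{sec:obs} and~\ref{sec:opt}, let
Assumptions~\ref{ass:obs}--\ref{ass:cost} hold and let $\eta$
satisfy~\eqref{eq:step}.
\begin{enumerate}
\item[(i)] For every $z_0\in\real^d$, we have $\nabla F_k(z_k)\to0$.
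\item[(ii)] If $z_0$ is confined, then $\dist(z_k,S_k)\to0$. If
$\mu_0$-almost every $z_0$ is confined, then
\begin{equation}\label{eq:near}
  \lim_{k\to\infty}\mu_k\bigl(\{z:\dist(z,S_k)<r\}\bigr)=1
  \qquad\text{for every }r>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $g_k=\nabla G_k(z_k)$ and $V_k=G_{k+1}(f(z_k))\ge0$.
By~\eqref{eq:update}, \eqref{eq:taylor} and~\eqref{eq:drift}, in this order,
\begin{equation}\label{eq:descent}
  V_{k-1}=G_k(z_k+\eta g_k)
  \ge G_k(z_k)+(\kappa+L)\|g_k\|^2
  \ge V_k+\kappa\|g_k\|^2 .
\end{equation}
Thus $V_k$ converges and $g_k\to0$, so that $z_k-f(z_{k-1})\to0$. Since $f$
is Lipschitz, induction on $j$ gives $z_{k+j}-f^j(z_k)\to0$ for each fixed
$j$. By $l$-smoothness, $\nabla G_{k+j}(f^j(z_k))\to0$. The Jacobian of $f^j$
is bounded, so differentiating~\eqref{eq:blocks} proves~(i).

(ii) By compactness, it suffices to prove $\dist(z_k,S_k)\to0$ along any
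subsequence on which $(x_k,z_k)\to(x,z)\in\mathcal{C}$. By~(i) we have
$\nabla F(x,z)=0$, and so $z\in S(x)$ by~\eqref{eq:basin}. This zero of
$F(x,\cdot)$ is isolated. Hence, on any sufficiently small closed ball
centered at $z$, the function $F(x,\cdot)$ is smaller at the center than its
minimum on the boundary. By continuity, the same holds for $F_k$ when $k$ is
large in the subsequence. Then $F_k$ has a local minimizer inside the ball,
which lies in $S_k$ by Assumption~\ref{ass:min}. The ball is arbitrarily
small and $z_k\to z$, so $\dist(z_k,S_k)\to0$. Finally, \eqref{eq:near}
follows from Lemma~\ref{lem:push} and dominated convergence.
\end{proof}

The two inequalities in~\eqref{eq:descent} are those of~\cite{KM}. Evaluating
the cost at the prediction $f(z_k)$ combines them into a monotone sequence.
The use of limit points is in the spirit of LaSalle's invariance principle,
and the ball argument is the classical persistence of isolated minimizers;
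see~\cite{R}.

Inequality~\eqref{eq:descent} also yields a test for confinement that
involves no invariance assumption. Let $X$ be the closure of $\{x_k\}$, and
suppose that, for some $a$, the set
\[
  \{(x,z)\in X\times\real^d: H_N(f(x),f(z))\le a\}
\]
is a compact subset of $\mathcal{C}$. Since $V_k=H_N(f(x_k),f(z_k))$ is
nonincreasing, every $z_0$ with $G_1(f(z_0))\le a$ is confined.

For bounded trajectories, confinement excludes no case in which the original
hypotheses lead to convergence.

\begin{proposition}\label{prop:nec}\thmtitle{Necessity of confinement}
Let Assumptions~\ref{ass:obs}--\ref{ass:inv} hold, with $z_0\in C_0$ and
$\eta_-<\eta<\min\{\alpha,1/l\}$. If the sequence $(x_k,z_k)$ is bounded and
$\dist(z_k,S_k)\to0$, then $z_0$ is confined.
\end{proposition}

\begin{proof}
Every pair $(x_k,z_k)$ lies in $\mathcal{C}$ by Assumption~\ref{ass:inv}.
Choose $z_k'\in S_k$ with $z_k-z_k'\to0$. Since $F(x_k,z_k')=0$, every limit
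point $(x,z)$ of $(x_k,z_k)$ satisfies $F(x,z)=0$, so that
$z\in S(x)\subseteq C(x)$. The closure of the sequence is therefore a compact
subset of $\mathcal{C}$.
\end{proof}

\section{Failure of the original statement}\label{sec:fail}

We now show that the conclusion of~\cite[Theorem~2]{KM} must be weakened, and
that its hypotheses do not suffice even for the weaker
conclusion~\eqref{eq:near}.

\subsection{The mass of the consistent set}

\begin{proposition}\label{prop:mass}\thmtitle{Conservation of mass}
Under Assumptions~\ref{ass:obs} and~\ref{ass:cost}, and for $0<\eta<1/l$, we
have $\mu_k(S_k)=\mu_0(S_0)$ for all $k$. In particular, if $\mu_0$ has a
density, then $\mu_k(S_k)=0$ for all $k$.
\end{proposition}

\begin{proof}
Take $w=-\nabla G_k(z)/l$ in~\eqref{eq:taylor}. As $G_k\ge0$, we obtain
$\|\nabla G_k\|^2\le2lG_k$, and~\eqref{eq:drift} gives
\[
  (1-2lL)\,G_k\le G_{k+1}\circ f\le(1+2lL)\,G_k .
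\]
The zero sets $Z_k$ of $G_k$ thus satisfy $f^{-1}(Z_{k+1})=Z_k$. A point of
$Z_k$ therefore reproduces all outputs from time $k$ onward, whence
$Z_k=S_k$. Since $\nabla G_k$ vanishes on $Z_k$, the bijection $P_k$ fixes
$Z_k$ pointwise, and so $P_k^{-1}(Z_k)=Z_k$. Consequently $z_k\in S_k$ if and
only if $z_{k-1}\in S_{k-1}$, and Lemma~\ref{lem:push} gives the first
assertion. The second holds because a set of isolated points is countable.
\end{proof}

In~\cite{KM} the window is taken to satisfy $N<T_0$, which none of the
results above requires. The last proof shows that if
Assumption~\ref{ass:cost} held along every trajectory of the system, then $N$
outputs would determine all later ones, and $N<T_0$ would be impossible. This
is why the assumption is read along the measured trajectory only.

\subsection{Convergence to a wrong state}

In the next example, the estimate slides very slowly along a ridge of the
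cost toward a degenerate saddle. The dynamics push it toward the crest faster
than the proximal step pushes it away. Proximal iterations with a fixed cost
are known to avoid strict saddles~\cite{MB}, but here the Hessian vanishes at
the saddle and the steps alternate with $f$.

\begin{proposition}\label{prop:example}\thmtitle{Counterexample}
There are a smooth system on $\real^2$, a constant true trajectory and an
additive convex cost, with $N=1<T_0=2$, that satisfy
Assumptions~\ref{ass:obs}--\ref{ass:inv} and the other hypotheses
of~\cite[Theorem~2]{KM}, and have the following property. For every $\eta$
in~\eqref{eq:step}, there is a nonempty open set $U\subset C_0$ such that
every sample trajectory from $U$ is bounded and satisfies
$\dist(z_k,S_k)\to\pi/2$. Both~\eqref{eq:claim} and~\eqref{eq:near} fail for
every $\mu_0$ supported in $U$.
\end{proposition}

\begin{proof}
Write $z=(u,v)$, $\sigma=\tanh u$, $s=\sin v$ and $c=\cos v$. Let $\phi_t$ be
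the flow of $\dot v=-sc$. It fixes the multiples of $\pi/2$ and commutes with
translation by $\pi$, and elsewhere $\tan\phi_t(v)=e^{-t}\tan v$. For a
parameter $0<\varepsilon\le1/10$, define
\[
  f(u,v)=\bigl(u,\phi_{\varepsilon\sigma^6}(v)\bigr),\qquad
  h(u,v)=\bigl(u,\,c,\,sc\,e^{\mathrm{i}\theta(v)}\bigr)
  \in\real^2\times\mathbb{C}\cong\real^4 .
\]
The phase $\theta$ serves only to make $T_0=2$. To define it, write
$f(1,1)=(1,b)$, so that $0<b<1$. Let $q$ be the cubic polynomial with
$q(0)=0$ and $q(v+2\pi)-q(v)=(v-1)(v-b)$, and put $\theta=\arctan q$. The
leading coefficient of $q$ is $1/(6\pi)$, and its other coefficients are
bounded uniformly in $\varepsilon$. Hence $f$ and $h$ are Lipschitz uniformly
in $\varepsilon$. Take
\[
  J(y,\xi)=A(\xi_1-y_1)+\tfrac14\sum_{j=2}^4(\xi_j-y_j)^2,
  \qquad A(u)=\int_0^u\tanh^9t\,dt ,
\]
which is convex in $\xi$ and vanishes only for $\xi=y$. The true trajectory
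is $x_k=(0,\pi/2)$, so $y_k=0$. For $N=1$ and all $k$, we obtain
\[
  G_k=G=A(u)+B(v),\qquad B(v)=\tfrac14(1-s^4),\qquad
  \nabla G=(\sigma^9,-s^3c),
\]
and $S_k=\{0\}\times(\pi/2+\pi\integers)$.

\emph{Observability.} The map $h$ is an immersion, so its fibers consist of
isolated points. Suppose that $z\ne z'$ and $h(z)=h(z')$. Then $u=u'$ and
$c=c'$. If $usc=0$, both points are fixed by $f$, and their outputs agree
forever. Otherwise, $|\theta(v)-\theta(v')|<\pi$ forces $v'=v+2\pi n$ with
$n\ne0$, and $v$ is a root of the quadratic $q(\cdot+2\pi n)-q$. The second
coordinates of $z$, $f(z)$ and $f^2(z)$ are distinct, so they cannot all be
roots. Three outputs therefore separate $z$ from $z'$. On the other hand, two
outputs do not separate $(1,1)$ from $(1,1+2\pi)$. Thus
Assumption~\ref{ass:obs} holds with $T_0=2$. Letting the dynamics be
independent of the process noise gives the remaining part
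of~\cite[Assumption~3]{KM}.

\emph{Smoothness and drift.} Choose $l\ge1$, independent of $\varepsilon$,
such that $G$ is $l$-smooth and a change of size $\delta$ in the measurement
changes $\nabla G$ by at most $l\delta$. This is possible because $\nabla J$
and $h$ are Lipschitz, and it gives items 1 and 4
of~\cite[Assumption~5]{KM}. Along $\phi_t$ we have $\dot B=s^4c^2$,
$\dot s=-sc^2$ and $\dot c=s^2c$. Hence $|s|$ does not increase, and $|c|$
grows by a factor of at most $e^t$. By the arithmetic--geometric mean
inequality and $e^{2\varepsilon}\le3/2$,
\[
  0\le G(f(z))-G(z)
  \le\varepsilon e^{2\varepsilon}\sigma^6s^4c^2
  \le\varepsilon e^{2\varepsilon}\,\frac{\sigma^{18}+2s^6}{3}\,c^2
  \le\varepsilon\|\nabla G(z)\|^2 .
\]
Fixing $\varepsilon<1/(2l)$ gives Assumption~\ref{ass:cost} with
$L=\varepsilon$. The inequality $G\circ f\ge G$ also shows that the
full-information cost diverges off $S_0$ as $T\to\infty$, which~\cite{KM}
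requires.

\emph{Minimizers and basins.} For any $T\ge T_0$,
\[
  F_k(u,v)=(T+1)A(u)+\sum_{j=0}^TB\bigl(\phi_{j\varepsilon\sigma^6}(v)\bigr).
\]
Since $B$ is nondecreasing along $\phi_t$, the derivative $\partial_uF_k$ has
the sign of $u$. Since $\phi_t$ is an increasing diffeomorphism fixing the
multiples of $\pi/2$, the derivative $\partial_vF_k$ has the sign of $-s^3c$.
The only critical points outside $S_k$ are thus the points $(0,n\pi)$. They
are strict local maxima of $F_k(0,\cdot)=(T+1)B$, so
Assumption~\ref{ass:min} holds. The same signs show that the negative
gradient flow preserves the lines $v\in\pi\integers$. Off these lines, each
coordinate moves monotonically and the solution converges to a point of
$S_k$. Hence
\[
  C_k=\{(u,v):v\notin\pi\integers\}.
\]

\emph{Positive invariance.} For $0<\eta<1/l$, the map $P_k$ is the inverse of
\[
  (u,v)\mapsto(u+\eta\sigma^9,\ v-\eta s^3c).
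\]
Each component is an increasing bijection of its own variable, and the second
fixes the multiples of $\pi/2$. Thus $P_k$ preserves $C_k$, as does $f$, and
Assumption~\ref{ass:inv} holds with $\alpha=1/l$.

\emph{A trapping region.} Fix $\eta$ as in~\eqref{eq:step}, and let
$U=\{0<u<u_*,\ 0<v<u^4\}$ with $0<u_*<1$. For $(u,v)\in U$, the next estimate
$(u^+,v^+)$ is determined by
\[
  u^++\eta\tanh^9u^+=u,\qquad
  v^+-\eta\sin^3v^+\cos v^+=\arctan\bigl(e^{-\varepsilon\sigma^6}\tan v\bigr).
\]
These equations give $0<u^+<u$ and $0<v^+\le v/(1-\eta)$. Both $v^2$ and
$(v^+)^2$ are therefore $O(u^8)$, while $\sigma^6=u^6+O(u^8)$. It follows
that
\[
  u^+=u\bigl(1+O(u^8)\bigr),\qquad
  v^+=v\bigl(1-\varepsilon u^6+O(u^8)\bigr),
\]
with constants that depend only on $\varepsilon$ and $\eta$. For small enough
$u_*$, we get $v^+/(u^+)^4\le v/u^4<1$, so $U$ is positively invariant. Along
a sample trajectory in $U$, the sequence $u_k$ decreases, and the first
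update equation shows that its limit is $0$. Since $0<v_k<u_k^4$, we have
$z_k\to(0,0)$, a point at distance $\pi/2$ from $S_k$. By
Lemma~\ref{lem:push}, the mass in~\eqref{eq:near} tends to $0$ for every
$r<\pi/2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The stability theorem of~\cite{KM} for the $W_2$-MHE is false as stated, and
remains false if one asks only for concentration near the consistent states
along bounded trajectories. For $C^1$ systems on $\real^d$ whose long-horizon
cost is a sum of moving-horizon costs, confinement to a compact part of the
basins restores concentration, by a short argument and for all the original
step sizes. Under the original invariance assumption, confinement
characterizes the bounded trajectories from $C_0$ that converge. For
unbounded trajectories we have proved only that the gradient of the
full-information cost vanishes. Convergence in that case, and in the presence
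of active state constraints, is not addressed here, nor are the robustness
and privacy results of~\cite{KM}.

\end{document}
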